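# The Bouncy Hybrid Sampler Comes Down from Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bouncy Hybrid Sampler interpolates between the Bouncy Particle Sampler and Randomized Hamiltonian Monte Carlo. Both of these take arbitrarily long to forget a distant starting point. This work shows that a hybrid of the two can be uniformly ergodic. Such a hybrid exists for every smooth dissipative target, and for a smooth log-concave target it exists if and only if the target is sub-Gaussian. We also find the exact range of frequencies for which the single-frequency Quadratic Bouncy Hybrid Sampler is uniformly ergodic on a centered Gaussian target.

## 1. Introduction

A Markov chain Monte Carlo sampler is often started without knowing where the mass of the target lies. Uniform ergodicity guarantees that one burn-in time serves all starting points. This paper asks whether combining two samplers that lack this property can produce one that has it.

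The Bouncy Particle Sampler (BPS) of Peters and de With (2012) and Bouchard-Côté et al. (2018) feels the target only through reflections. Randomized Hamiltonian Monte Carlo (RHMC), due to Bou-Rabee and Sanz-Serna (2017), feels it only through a force. The Bouncy Hybrid Sampler (BHS) of Markovic and Sepehri (2018), proposed independently by Vanetti et al. (2017), divides the work between the two by means of a vector field $g$. When the force is harmonic, it is the Boomerang Sampler of Bierkens et al. (2020). Markovic and Sepehri left open how convergence depends on $g$.

Geometric ergodicity is known for RHMC (Bou-Rabee and Sanz-Serna, 2017) and for the BPS (Deligiannidis et al., 2019; Durmus et al., 2020), with bounds that grow with the starting point. Agrawal et al. (2025) describe the descent of the BPS from the tails. The results of Andrieu et al. (2021) and Dobson and Bierkens (2022) cover hybrids and concern convergence in $L^2$. In relative entropy, Monmarché and Wang (2026) prove exponential decay for RHMC under a log-Sobolev inequality and derivative bounds, and disprove it for the BPS on a Gaussian; see also Lu and Luo (2026b).

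Uniformly ergodic samplers have been obtained by compactifying the space (Yang et al., 2024) or changing the clock (Bertazzi and Vasdekis, 2025). We know of no earlier example in the BHS family, which does neither. We prove the following.

- If the energy $U$ is dissipative, meaning $\liminf_{|x|\to\infty}\langle x,\nabla U(x)\rangle/|x|^2>0$, then some BHS is uniformly ergodic. No convexity or upper bound on derivatives is needed.
- If also $\nabla U$ grows at most linearly, the ordinary Boomerang Sampler is uniformly ergodic for almost every sufficiently wide reference Gaussian.
- For a log-concave target, some BHS is uniformly ergodic exactly when the target is sub-Gaussian. The BPS and RHMC never are.

The mechanism uses both halves of the sampler. A refreshment far from the origin leaves the particle almost at rest, and a harmonic force then carries it to the center within a quarter period. Under RHMC it would fly out again. In the hybrid, the bounces hold it near the center until the next refreshment removes its excess energy.

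The difficulty lies in the holding. The particle must stay through an unbounded number of bounces without refreshment, and it arrives in an almost deterministic direction. We show that $2d-1$ bounces near a mode spread part of its law over the energy shell. An invariant measure then controls that part for all time.

### 1.1 Outline

Section 2 gives the background. Section 3 proves a criterion for uniform ergodicity, and Section 4 applies it to dissipative targets. Section 5 characterizes the log-concave case. Section 6 treats the Quadratic Bouncy Hybrid Sampler. Section 7 gives a bound on the descent with universal constants.

## 2. Background

### 2.1 The Bouncy Hybrid Sampler

Let $\pi=e^{-U}$ be a probability density on $\mathbb R^d$ with $U\in C^2$. Write $\psi=\mathcal N(0,I_d)$ and $\rho=\pi\otimes\psi$. Let $B_r$ be the closed ball of radius $r$ about the origin and $\mathbb S$ the unit sphere. Given a locally Lipschitz field $g$, the BHS $(X_t,V_t)$ has three ingredients.

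1. The *flow* is $\dot x=v$, $\dot v=-\nabla U(x)+g(x)$.
2. *Bounces* occur at rate $\langle v,g(x)\rangle_+$ and replace $v$ by
$$R(x)v=v-2\frac{\langle v,g(x)\rangle}{|g(x)|^2}\,g(x).$$
We set $R(x)=I$ where $g(x)=0$.
3. *Refreshments* occur at a constant rate $\lambda_0>0$ and replace $v$ by an independent $\xi\sim\psi$.

We consider only fields for which the process is non-explosive and leaves $\rho$ invariant. Its semigroup is $P_t$, and $Q_t$ is the semigroup without refreshments.

Our constructions use a splitting $U=W+G$ into $C^2$ functions, with $g=\nabla G$. The flow is then Hamiltonian with energy
$$H(x,v)=W(x)+|v|^2/2.$$
Bounces conserve $H$, and a refreshment raises it by at most $|\xi|^2/2$. There is therefore no explosion if $W\to\infty$ at infinity. The usual time-reversal argument gives the invariant measures we need.

**Proposition 1. [Invariant measures without refreshment]** *Suppose $W\to\infty$ at infinity. If a $\sigma$-finite measure $\nu$ is preserved by the flow and by $(x,v)\mapsto(x,R(x)v)$, then $e^{-G}\nu$ is invariant for $Q_t$.*

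*Proof.* Fix bounce times $0<t_1<\dots<t_n<t$. They determine a path from $z=(x,v)$ to a final state $z'=(x',v')$, and the bijection $z\mapsto z'$ preserves $\nu$. With $\dot G=\langle v,g(x)\rangle$, the probability density of these times is
$$\prod_i\dot G(t_i-)_+\;\exp\Big(-\int_0^t\dot G_+\Big).$$
The reversed path starts from $(x',-v')$. A reflection changes the sign of $\dot G$, so the density of the reversed path has the same product, with $\dot G_-$ in the exponent.

Since $G(x)+\int\dot G_+=G(x')+\int\dot G_-$, the forward density times $e^{-G(x)}$ equals the backward density times $e^{-G(x')}$. Multiply by $f(z')\ge0$, integrate against $\nu$, and change variables to $z'$. Then integrate over the bounce times and sum over $n$. The backward densities have total mass one, so $\int (Q_tf)e^{-G}d\nu=\int fe^{-G}d\nu$. ∎

In particular, $h(H)e^{-G}dx\,dv$ is invariant for every $h\ge0$, which includes $\rho$. We may also take for $\nu$ the Liouville measure on a regular energy shell $\{H=E\}$ with $E>0$. In the coordinates $x$ and $u=v/|v|$, this gives the invariant measure
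$$m_E(dx,du)=\Big(1-\frac{W(x)}E\Big)^{d/2-1}e^{-G(x)}\,\mathbf 1\{W(x)<E\}\,dx\,du. \tag{1}$$

### 2.2 Uniform Ergodicity

The sampler is *uniformly ergodic* if there are $C,\gamma>0$ such that
$$\sup_{z\in\mathbb R^{2d}}\|P_t(z,\cdot)-\rho\|_{\mathrm{TV}}\le Ce^{-\gamma t},\qquad t\ge0.$$
It has *exponential entropy decay* if there are $C,\gamma>0$ such that $\mathrm{KL}(\mu P_t\,|\,\rho)\le Ce^{-\gamma t}\,\mathrm{KL}(\mu\,|\,\rho)$ for every initial law $\mu$.

**Proposition 2.** (Meyn and Tweedie, 2009, Chapter 16; Del Moral et al., 2003.)

1. *If $P_T(z,\cdot)\ge\nu$ for all $z$, for some $T>0$ and some nonzero measure $\nu$, then the sampler is uniformly ergodic.*
2. *A Markov kernel $P$ with $\sup_{z,z'}\|P(z,\cdot)-P(z',\cdot)\|_{\mathrm{TV}}\le\delta$ satisfies $\mathrm{KL}(\mu P\,|\,\mu'P)\le\delta\,\mathrm{KL}(\mu\,|\,\mu')$. Hence uniform ergodicity implies exponential entropy decay.*

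## 3. A Criterion for Uniform Ergodicity

Throughout this section, $U=W+G$, $g=\nabla G$, and there is $r_0>0$ such that the following hold.

- **(A1)** $W(x)=|x|^2/2$ for $|x|\ge r_0$.
- **(A2)** $\langle x,g(x)\rangle\ge0$ for $|x|\ge r_0$, and $\int e^{-G}dx<\infty$.

The potential $\omega^2|x|^2/2$ reduces to (A1) under the rescaling $(x,t)\mapsto(\omega x,\omega t)$.

### 3.1 Trapping a Fast Particle

A very fast particle moves along almost straight segments. Given $z\in\mathbb R^d\times\mathbb S$ and durations $\mathbf t=(t_0,\dots,t_n)\in(0,\infty)^{n+1}$, consider the unit-speed broken line that starts at $z$ and is reflected by $R$ between consecutive segments. Let $\Phi(\mathbf t,z)\in\mathbb R^d\times\mathbb S$ be its final state.

Call a reflection at $(x,u)$ *feasible* if $\langle u,g(x)\rangle>0$. Call $z$ *regular* if, for some $\mathbf t$, all $n$ reflections are feasible and $\partial_{\mathbf t}\Phi(\mathbf t,z)$ has rank $2d-1$. Such a $\mathbf t$ is a *witness*. Whether $\mathbf t$ is a witness depends only on $g$ near the reflection points. Since $g$ is $C^1$, the set $\mathcal R$ of regular states has two properties.

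- **(R1)** $\mathcal R$ is open.
- **(R2)** If a straight flight, possibly followed by a feasible reflection, leads from $z$ into $\mathcal R$, then $z\in\mathcal R$.

For $d=1$ every state is regular, with $n=0$.

Rank conditions on jump times are a standard source of densities (Bakhtin and Hurth, 2012; Benaïm et al., 2015). We use one to obtain an estimate that is uniform in both speed and time.

**Lemma 3. [Trapping]** *For every compact $\mathcal K\subset\mathcal R$ there are $c,r,s_0>0$ such that*
$$\int_a^{a+1}Q_t\big((x,su),\,B_r\times\mathbb R^d\big)\,dt\ge c$$
*for all $(x,u)\in\mathcal K$, $s\ge s_0$ and $a\ge0$.*

*Proof.* By compactness, it suffices to treat $z=(x,u)$ near one regular state $z_0$, with witness $\mathbf t^0$.

Measuring time in units of $1/s$ and velocity in units of $s$ replaces $W$ by $s^{-2}W$ and leaves $g$ unchanged. As $(z,s)\to(z_0,\infty)$, the final position and direction after the durations $\mathbf t$ therefore converge to $\Phi(\mathbf t,z_0)$, in $C^1$ for $\mathbf t$ near $\mathbf t^0$. By feasibility, the density of these bounce times stays bounded below.

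Choose $2d-1$ of the durations in which the Jacobian is invertible. Apply the inverse function theorem, uniformly in $(z,s)$ and the other durations, and integrate the latter out. This gives $\ell,c_1>0$ and a nonempty bounded open set $O\subset\mathbb R^d\times\mathbb S$ such that, for $z$ near $z_0$ and $s$ large,
$$s\int_0^{\ell/s}Q_t\big((x,su),\cdot\big)\,dt\ge c_1\mu. \tag{2}$$
Here $\mu$ is the volume measure of $O$, regarded as a measure on the shell of energy $E=W(x)+s^2/2$.

By (1), $\mu\le Cm_E$ for all large $E$, with $C$ independent of $E$. Proposition 1 gives $\mu Q_t\le Cm_E$ for all $t$. Moreover,
$$\lim_{r\to\infty}\limsup_{E\to\infty}m_E(|x|>r)=0. \tag{3}$$
For $d\ge2$, this holds because the density in (1) is at most $e^{-G}$ outside $B_{r_0}$. For $d=1$, the density is at most $\sqrt2e^{-G}$ on $r_0\le|x|\le\sqrt E$. The region $|x|>\sqrt E$ has mass $O\big(\sqrt E\max_\pm e^{-G(\pm\sqrt E)}\big)$. This tends to zero because $e^{-G}$ is integrable and monotone in each tail.

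By (3), we can fix $r$ so that $\mu Q_t(|x|\le r)\ge\mu(O)/2$ for all $t$ and all large $s$. Applying $Q_t$ to (2) shows that every time interval of length $\ell/s$ contributes at least $c_1\mu(O)/(2s)$ to the integral in the lemma. A unit interval contains $\lfloor s/\ell\rfloor$ disjoint such intervals. ∎

**Proposition 4. [Entrance criterion]** *Suppose there are a compact $\mathcal K\subset\mathcal R$ and $p>0$ with the following property. For all large $|x|$, the process without refreshment started from $(x,\xi)$, $\xi\sim\psi$, satisfies $(X_t,V_t/|V_t|)\in\mathcal K$ for some $t\le2$ with probability at least $p$. Then the BHS is uniformly ergodic for every $\lambda_0>0$.*

*Proof.* If $|x|$ is large, conservation of energy makes the speed on reaching $\mathcal K$ at least $s_0$. Lemma 3 then applies by the strong Markov property. For the remaining, bounded, set of $x$, conservation of energy keeps the particle in a fixed ball whenever $|\xi|\le1$. Hence there are $r,c>0$ with
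$$\int_a^{a+1}\!\!\int Q_t\big((x,\xi),B_r\times\mathbb R^d\big)\,\psi(d\xi)\,dt\ge c\qquad\text{for all }x\in\mathbb R^d,\ a\ge2. \tag{4}$$

With probability $\lambda_0^2e^{-4\lambda_0}$, there are exactly two refreshments in $[0,4]$, one in $[0,1]$ and one in $[3,4]$. Given this event, their times are independent and uniform. By (4), the second takes place in $B_r$ with probability at least $c$. If it draws a velocity in $B_1$, the state at time $4$ lies in the compact set $K=\{H\le\max_{B_r}W+1/2\}$. Thus $\inf_zP_4(z,K)>0$.

It remains to minorize from $K$. Let $x_t(x,\xi)$ be the position under the flow. Since $\nabla^2W$ is bounded, there is $h>0$ such that $\|t^{-1}\partial_\xi x_t-I\|\le1/2$ for all $x$, $\xi$ and $0<t\le3h$. So $\xi\mapsto x_t(x,\xi)$ is a diffeomorphism of $\mathbb R^d$, uniformly bi-Lipschitz for $t\in[h,3h]$.

Consider paths on $[0,3h]$ that start in $K$, have no bounce, and have exactly two refreshments. Require one in $[0,h]$ and one in $[2h,3h]$, both drawing velocities in a large fixed ball. The bounce rate is bounded along these paths. Given the refreshment times, they therefore give the state after the second refreshment a density that is bounded below on $K$, uniformly in the starting point and the times.

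The flow preserves Lebesgue measure on $K$. Hence $P_{3h}(z,\cdot)\ge c'\,\mathrm{Leb}|_K$ for $z\in K$, and Proposition 2 applies with $T=4+3h$. ∎

### 3.2 Regular States near a Mode

**Lemma 5. [Scattering]** *Suppose $g(x_*)=0$ and $A=\nabla^2G(x_*)$ has $d$ distinct positive eigenvalues.*

1. *There is $u_*\in\mathbb S$ such that $(x_*,u_*)$ is regular, with a witnessing broken line in any prescribed neighborhood of $x_*$.*
2. *For every $\theta\in\mathbb S$ there is $y\in\mathbb R^d$ such that $(y,\theta)$ is regular.*

*Proof.* (1) We may assume $d\ge2$ and $x_*=0$. As $\delta\to0$, the fields $\delta^{-1}g(\delta x)$ converge to $Ax$ locally in $C^1$. Their broken lines are dilations of those of $g$, and witnesses persist under small $C^1$ perturbations. It therefore suffices to treat $g(x)=Ax$, with $A=\mathrm{diag}(a_1,\dots,a_d)$ and $0<a_1<\dots<a_d$.

We linearize about the first axis, as in paraxial optics. Start on $\{x_1=0\}$ with small transverse coordinates $\zeta=(x_j,u_j)_{j\ge2}$. Fly for a time $\tau$ near $1$, reflect, and return to $\{x_1=0\}$. The reflection is feasible. This defines a smooth map $T_\tau(\zeta)$ with $T_\tau(0)=0$, the same for both signs of $u_1$.

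To first order in $\zeta$, the reflection subtracts $2a_jx_j/(a_1\tau)$ from $u_j$ and the return takes time $\tau$. So $M(\tau)=DT_\tau(0)$ is block diagonal, with blocks
$$\begin{pmatrix}1&\tau\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-\frac{2a_j}{a_1\tau}&1\end{pmatrix}\begin{pmatrix}1&\tau\\0&1\end{pmatrix}=\begin{pmatrix}c_j&(c_j+1)\tau\\(c_j-1)/\tau&c_j\end{pmatrix},\qquad c_j=1-\frac{2a_j}{a_1}<-1.$$
Put $M=M(1)$, $J=\mathrm{diag}(1,-1,\dots,1,-1)$, $n=2d-2$ and $\zeta_0=(0,1,\dots,0,1)^\top$. Then $JMJ=M^{-1}$ and $M'(1)=(JM-MJ)/2$. At $\tau_1=\dots=\tau_n=1$, these identities give
$$\partial_{\tau_i}\big[M(\tau_n)\cdots M(\tau_1)\zeta_0\big]=\tfrac12M^nJ(M^2-I)\,M^{2(i-1)}\zeta_0,\qquad 1\le i\le n. \tag{5}$$

The eigenvalues $c_j\pm(c_j^2-1)^{1/2}$ of $M$ are negative, distinct, and different from $-1$. Thus $M^2$ has $n$ distinct eigenvalues and $M^2-I$ is invertible. The vector $(0,1)^\top$ is not an eigenvector of any block, so $\zeta_0$ has a nonzero component along every eigenvector of $M$. By the Vandermonde determinant, the $n$ vectors (5) are linearly independent.

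As $\varepsilon\to0$, the map $\varepsilon^{-1}T_{\tau_n}\circ\dots\circ T_{\tau_1}(\varepsilon\zeta_0)$ converges to $M(\tau_n)\cdots M(\tau_1)\zeta_0$ in $C^1$ as a function of the $\tau_i$. It therefore has rank $n$ for small $\varepsilon$. Prolonging the last segment adds a direction transverse to $\{x_1=0\}$, which gives rank $2d-1$.

The segment durations are smooth functions of these parameters, so $\partial_{\mathbf t}\Phi$ has rank $2d-1$ by the chain rule. The initial state $\varepsilon\zeta_0$ has position $0$, and we take $u_*$ to be its direction.

(2) Suppose $\theta\ne u_*$. Direct substitution shows that
$$g(x)=\delta(\theta-u_*),\ \delta>0\quad\Longrightarrow\quad\langle\theta,g(x)\rangle>0\ \text{ and }\ R(x)\theta=u_*. \tag{6}$$
Since $g$ is a local diffeomorphism at $x_*$, such points $x$ exist arbitrarily close to $x_*$. For these, $(x,u_*)$ is regular by (R1), and $(x-\theta,\theta)$ is regular by (R2). ∎

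## 4. A Family of Uniformly Ergodic Samplers

We first keep the given splitting and add two assumptions. The first is the cone condition of Jarner and Hansen (2000), applied to $G$.

- **(A3)** For some $\beta>0$, $\langle x,g(x)\rangle\ge\beta|x||g(x)|$ for $|x|\ge r_0$.
- **(A4)** $G$ has a critical point at which its Hessian has $d$ distinct positive eigenvalues.

**Theorem 6. [Harmonic flow]** *Under (A1)–(A4), the BHS is uniformly ergodic for every $\lambda_0>0$.*

*Proof.* Fix $\theta_0\in\mathbb S$. By Lemma 5 and (R2), there is $w_0\perp\theta_0$ such that $(w_0-k\theta_0,\theta_0)$ is regular for all large $k$. Fix such a $k\ge\max\{r_0,2(|w_0|+1)/\beta\}$ and a compact neighborhood $\mathcal K_0\subset\mathcal R$ of this state.

Start from $x=-D\theta$, where $D>k$ and $\theta\in\mathbb S$ is near $\theta_0$. Write $\xi=\alpha\theta+w$ with $w\perp\theta$. For $0<\delta\le1$, consider the event
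$$k\le\alpha\le k+1,\qquad|w-w_0|\le\delta.$$
Its probability is bounded below for $\theta$ in a small neighborhood of $\theta_0$. The flow is
$$x_t=-(D\cos t-\alpha\sin t)\theta+w\sin t,\qquad v_t=(D\sin t+\alpha\cos t)\theta+w\cos t.$$

Let $\sigma$ be the first time at which $D\cos t-\alpha\sin t=k$. It is less than a quarter period, so $\sigma<2$. Up to time $\sigma$ we have $|x_t|\ge r_0$, and both $v_t$ and $-x_t$ make an angle of at most $|w|/k$ with $\theta$. Hence
$$\left|\frac{v_t}{|v_t|}+\frac{x_t}{|x_t|}\right|\le\beta.$$
By (A3), $\langle v_t,g(x_t)\rangle\le0$, so no bounce occurs before $\sigma$.

As $D\to\infty$, the state $(x_\sigma,v_\sigma/|v_\sigma|)$ converges uniformly to $(w-k\theta,\theta)$. It therefore lies in $\mathcal K_0$ if $\delta$ is small, $\theta$ is near $\theta_0$ and $D$ is large. Cover $\mathbb S$ by finitely many such neighborhoods and apply Proposition 4. ∎

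Changing $g$ on an arbitrarily small ball removes the need for both (A3) and (A4).

**Theorem 7. [Dissipative targets]** *Suppose*
$$\liminf_{|x|\to\infty}\frac{\langle x,\nabla U(x)\rangle}{|x|^2}>\omega^2>0.$$
*For every $\delta>0$ there is a $C^1$ gradient field $g$, equal to $\nabla U(x)-\omega^2x$ outside $B_\delta$, whose BHS is uniformly ergodic for every $\lambda_0>0$.*

*Proof.* Rescale so that $\omega=1$. Any $G\in C^2$ equal to $U-|x|^2/2$ outside $B_\delta$ satisfies (A1) and (A2), with $W=U-G$ and some $r_0>\delta$.

*Choice of $G$.* Let $G_0(x)=\frac12\sum_jjx_j^2$. By Lemma 5, whose proof is local, some state $(0,u_*)$ is regular for $G_0$, with a broken line inside $B_{\delta/4}$. Its reflection points are nonzero. For small $\varepsilon$, the same durations are a witness for every $(x,u_*)$ with $|x|\le3\varepsilon$, and the reflection points lie in $\{4\varepsilon<|x|<\delta/2\}$. Using cutoff functions, choose $G$ as above with
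$$G=G_0\ \text{ on }\{4\varepsilon<|x|<\delta/2\},\qquad G(x)=|x|-\langle u_*,x\rangle\ \text{ on }\{\varepsilon<|x|<3\varepsilon\}.$$

The states $(x,u_*)$ with $|x|\le3\varepsilon$ remain regular for $G$. The inner annulus is a parabolic mirror with focus at the origin: $g(2\varepsilon\theta)=\theta-u_*$ for $\theta\in\mathbb S$. By (6) and (R2), every state $(-r_0\theta,\theta)$ is regular; for $\theta=u_*$ no reflection is needed. Let $\mathcal K\subset\mathcal R$ be a compact neighborhood of these states.

*The fall.* Start from $(x,\xi)$ with $|x|=D\ge2r_0$, $\langle x,\xi\rangle<0$ and $|\xi|\le\eta<r_0/2$. The conditions on $\xi$ have a positive probability that does not depend on $x$. Put
$$I_t=\langle X_t,V_t\rangle,\qquad L_t^2=|X_t|^2|V_t|^2-I_t^2,\qquad 2E=D^2+|\xi|^2.$$
Outside $B_{r_0}$, the flow conserves the angular momentum $L_t$. By (A2), a bounce there cannot increase $I_t$, and it preserves $|X_t|$ and $|V_t|$.

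So as long as $I_t<0$ and $|X_t|\ge r_0$, the radius decreases, $L_t\le L_0\le\eta D$, and
$$I_t^2\ge f(|X_t|^2),\qquad f(y)=y(2E-y)-L_0^2.$$
The function $f$ is concave. It satisfies $f(D^2)=I_0^2>0$ and $f(r_0^2)\ge r_0^2(D^2-r_0^2)-\eta^2D^2>0$. Hence $I_t$ stays negative and bounded away from zero until the particle reaches $B_{r_0}$.

Since $\frac d{dt}|X_t|^2=2I_t$, it reaches $B_{r_0}$ at a time
$$\sigma\le\int_{\{f>0\}}\frac{dy}{2\sqrt{f(y)}}=\arcsin1<2.$$
The angle between $V_\sigma$ and $-X_\sigma$ is acute, and its squared sine is
$$\frac{L_\sigma^2}{r_0^2|V_\sigma|^2}\le\frac{\eta^2D^2}{r_0^2(D^2-r_0^2)}\le\frac{4\eta^2}{3r_0^2}.$$
For small $\eta$, independent of $D$, the entrance state therefore lies in $\mathcal K$. Proposition 4 completes the proof. ∎

**Remarks.**

- For $d=1$, Theorem 6 needs only (A1) and (A2). These imply (A3), and every state is regular.
- By Proposition 2, every dissipative $C^2$ target has a BHS with exponential entropy decay. No bound on the Hessian is required, but the rate is not explicit.

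### 4.1 A Special Instance: The Boomerang Sampler

The Boomerang Sampler with reference $\mathcal N(c,\Gamma^{-1})$ is the BHS with $W(y)=|y|^2/2$ in the coordinates $y=\Gamma^{1/2}(x-c)$. A generic reference needs no modification.

**Corollary 8. [Boomerang Sampler]** *Suppose $|\nabla U(x)|\le C(1+|x|)$ and $\alpha=\liminf_{|x|\to\infty}\langle x,\nabla U(x)\rangle/|x|^2>0$. For Lebesgue-almost every $(c,\Gamma)$ with $0\prec\Gamma\prec\alpha I$, the Boomerang Sampler is uniformly ergodic for every $\lambda_0>0$.*

*Proof.* Here $G(y)=U(c+\Gamma^{-1/2}y)-|y|^2/2$ up to a constant. For large $|y|$, we have $\langle y,\nabla G\rangle\ge\alpha'|y|^2$ and $|\nabla G|\le C'|y|$ with $\alpha'>0$. This gives (A1)–(A3).

The function $G$ attains its minimum. At the corresponding point $x$, we have $\nabla U(x)=\Gamma(x-c)$ and $\nabla^2U(x)\succeq\Gamma$. If (A4) fails, then $(x,\Gamma)$ belongs to
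$$Z=\{(x,\Gamma):\nabla^2U(x)\succ0,\ \Gamma^{-1}\nabla^2U(x)\text{ has a repeated eigenvalue or the eigenvalue }1\}.$$
For each $x$ the section of $Z$ is null, so $Z$ is null. The exceptional references lie in the image of $Z$ under $(x,\Gamma)\mapsto(x-\Gamma^{-1}\nabla U(x),\Gamma)$. This is a $C^1$ map between spaces of equal dimension, so the image is null. ∎

The requirement that the reference be wider than the target parallels the condition of Mengersen and Tweedie (1996) for the independence sampler.

## 5. Log-Concave Targets

For log-concave targets, Theorem 7 cannot be improved by any choice of $g$, gradient or not. The necessity argument adapts the way Otto and Villani (2000) derive transport inequalities from entropy decay.

**Theorem 9. [Characterization]** *If $U\in C^2$ is convex, the following are equivalent.*

1. *Some BHS for $\pi$ is uniformly ergodic.*
2. *Some BHS for $\pi$ has exponential entropy decay.*
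3. *$\int e^{\varepsilon|x|^2}\pi(dx)<\infty$ for some $\varepsilon>0$.*

*The implications $(1)\Rightarrow(2)\Rightarrow(3)$ hold without convexity.*

*Proof.* The implication $(1)\Rightarrow(2)$ is Proposition 2.

$(2)\Rightarrow(3)$. Start from $\mu=\pi(\cdot\mid|x|\ge r)\otimes\psi$, whose relative entropy is $K=-\log\pi(|x|\ge r)$. Choose a smooth $f$ with $0\le f\le r/2$ and $|\nabla f|\le1$, equal to $0$ on $B_{r/4}$ and to $r/2$ outside $B_r$.

For every real $s$, we have $\int e^{s\langle\nabla f(x),v\rangle}d\rho\le e^{s^2/2}$. The variational formula for relative entropy then gives
$$|\mathbb E\langle\nabla f(X_t),V_t\rangle|\le\sqrt{2\,\mathrm{KL}(\mu P_t\,|\,\rho)}\le\sqrt{2CK}\,e^{-\gamma t/2}.$$
We integrate in $t$, using $\dot X_t=V_t$. Fubini's theorem applies because $\mu P_t\le e^K\rho$, and $\mathbb Ef(X_t)\to\int f\,d\pi$ by Pinsker's inequality. This yields
$$\frac r2\,\pi(B_{r/4})\le\frac r2-\int f\,d\pi\le\frac{2\sqrt{2CK}}\gamma.$$
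Hence $K\ge cr^2$ for large $r$, which is (3).

$(3)\Rightarrow(1)$. By convexity, $U\le(U(x)+\max_{B_1}U)/2$ on the ball of radius $1/2$ about $x/2$. Integrating $e^{\varepsilon|\cdot|^2-U}$ over this ball gives $U(x)\ge\varepsilon(|x|-1)^2/2-C$ for $|x|\ge1$. Since $\langle x,\nabla U(x)\rangle\ge U(x)-U(0)$, Theorem 7 applies. ∎

For log-concave targets, condition (3) is also equivalent to a log-Sobolev inequality (Bobkov, 1999). The next proposition shows that a true hybrid is needed in (1).

**Proposition 10. [BPS and RHMC]** *The BPS, with $g=\nabla U$, is never uniformly ergodic. RHMC, with $g=0$, is not uniformly ergodic if $U\to\infty$ at infinity, and in particular not for a log-concave target.*

*Proof.* Fix $T$ and start from $(x,0)$ with $|x|\to\infty$. It suffices to show that the state at time $T$ tends to infinity in probability.

For the BPS, the distance traveled is at most $T$ times the largest refreshed speed, whose law does not depend on $x$. This is also the obstruction used by Monmarché and Wang (2026).

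For RHMC, fix $k<l$ and follow the flow from a distant point with any initial velocity. Its energy is large, so at each entrance into $B_l$ it has a large speed $s$. The force is bounded on $B_l$, so the velocity changes by at most $s/3$ during that visit. The visit therefore spends time at most $3k/s$ in $B_k$, and reaches $B_k$ only after a time at least $3(l-k)/(4s)$.

The density of the next refreshment time is decreasing. Summing over visits, that refreshment falls in $B_k$ with probability at most $4k/(l-k)$. Since $l$ is arbitrary, induction shows that the position at the $n$th refreshment tends to infinity in probability, for each $n$. The number of refreshments before $T$ is Poisson, so the energy at time $T$ also tends to infinity in probability. ∎

## 6. Quadratic Bouncy Hybrid Sampler

For Gaussian targets, Markovic and Sepehri (2018) take $g(x)=Ax$, and their algorithm gives all coordinates of the flow the same frequency. We settle this case for a centered, untruncated Gaussian, with no genericity assumption.

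**Theorem 11. [Exact range of frequencies]** *Let $\pi=\mathcal N(0,\Sigma)$ and $g(x)=Ax$, where $A=\Sigma^{-1}-bI$ and $b\in\mathbb R$. For every $\lambda_0>0$, the BHS is uniformly ergodic if and only if*
$$0<b<\lambda_{\min}(\Sigma^{-1}).$$

*Proof. Sufficiency.* Rescale so that $b=1$. Since $A\succ0$, (A1)–(A3) hold. To allow repeated eigenvalues, we reduce by symmetry.

Let $a_1<\dots<a_q$ be the distinct eigenvalues of $A$, and let $x^{(j)},v^{(j)}$ be the components in the eigenspaces. Put
$$y_j=|x^{(j)}|,\qquad p_j=\langle x^{(j)},v^{(j)}\rangle/y_j,\qquad L_j=|x^{(j)}\wedge v^{(j)}|.$$
Both the force and the bounces change $v^{(j)}$ by multiples of $x^{(j)}$, so they conserve $L_j$. Also $\langle v,Ax\rangle=\sum a_jy_jp_j$ and $|Ax|^2=\sum a_j^2y_j^2$. Without refreshment, $(y,p)$ is therefore a $q$-dimensional BHS with
$$\widetilde W(y)=\frac12\sum_j\Big(y_j^2+\frac{L_j^2}{y_j^2}\Big),\qquad\widetilde G(y)=\frac12\sum_ja_jy_j^2.$$
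If $L_j=0$, then $y_j$ is the absolute value of a signed coordinate on a line. The proof of Proposition 1 applies to the reduced process. It gives the invariant measure $\widetilde m_E$ defined by (1) with $q,\widetilde W,\widetilde G$ in place of $d,W,G$.

Call $z$ *radially regular* if some broken line from $z$ with feasible reflections ends with all $y_j>0$ and $p\ne0$, and $\mathbf t\mapsto(y,p/|p|)$ has rank $2q-1$ there. These states satisfy (R1) and (R2).

Apply Lemma 5(1) in a subspace spanned by one eigenvector for each $a_j$, and perturb the durations so that no final coordinate vanishes. This gives a radially regular state $(0,u_*)$. Lemma 5(2) follows as before, since its proof uses only such a state, (R1), (R2) and the invertibility of $A$.

We next check Lemma 3 for radially regular states. The rank condition gives (2) for the reduced process, on a small set $O$ in the coordinates $(y,p/|p|)$. On this set, $1-\widetilde W/E=|p|^2/(2E)$ stays bounded below as $(z,s)\to(z_0,\infty)$. Hence $\mu\le C\widetilde m_E$.

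For $q\ge2$, the tail bound (3) follows from $\widetilde W\ge0$. For $q=1$, the ratio $L_1^2/E$ is bounded, so the density is at most $2e^{-\widetilde G}$ on $r<y\le\sqrt E$ once $r$ is large. Moreover,
$$\int_{\{\widetilde W<E\}}(1-\widetilde W/E)^{-1/2}\,dy=\sqrt{2E}\int\frac{dy}{|p|},$$
and the last integral is a quarter period. So the region $y>\sqrt E$ has mass $O(\sqrt Ee^{-a_1E/2})$, and (3) holds again.

Since $|y|=|x|$, Lemma 3 follows. The proofs of Proposition 4 and Theorem 6 now apply unchanged, with radially regular states in place of regular ones.

*Necessity.* Fix $T$. Let $e$ be a unit eigenvector for the least eigenvalue of $\Sigma^{-1}$, and start from $(De,0)$ with $D\to\infty$. Let $\xi_i$ be the velocities drawn before time $T$. For $t\le T$,
$$b|X_t|^2+|V_t|^2\le bD^2+\sum_i|\xi_i|^2. \tag{7}$$

If $b<0$, then (7) shows that $|X_T|\to\infty$ in probability. If $b=0$, the sampler is the BPS. If $b=\lambda_{\min}(\Sigma^{-1})$, then $Ae=0$, and the component along $e$ is a one-dimensional RHMC. Proposition 10 covers the last two cases.

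Finally, let $b>\lambda_{\min}(\Sigma^{-1})$, so that $Ae=-\alpha e$ with $\alpha>0$. We bound the squared bounce rate by Dynkin's formula, as Lu and Luo (2026a) do for the BPS. The generator sends $\varphi=\langle v,Ax\rangle$ to
$$\langle v,Av\rangle-b\langle x,Ax\rangle-2\varphi_+^2-\lambda_0\varphi.$$
By (7), all moments are finite, and Dynkin's formula gives $\mathbb E\int_0^T\varphi_+^2\,dt\le C_TD^2$ for $D\ge1$.

The function $G(x)=\langle x,Ax\rangle/2$ has $\dot G=\varphi$. By the Cauchy–Schwarz inequality, $\mathbb E(G(X_T)-G(X_0))_+\le C_T'D$. Since $G(X_0)=-\alpha D^2/2$, it follows that $G(X_T)\to-\infty$ in probability. ∎

**Remark.** In the univariate example of Markovic and Sepehri, $\pi=\mathcal N(0,1)$ and $g(x)=ax$. The value $a=0$ gives RHMC and $a=1$ gives the BPS. The sampler is uniformly ergodic exactly when $0<a<1$.

## 7. A Bound with Universal Constants

The constants above come from compactness. For strongly log-concave targets, we can avoid both compactness and (A4) at the price of an iterated logarithm. Let $\log^*y$ be the number of logarithms needed to bring $y$ to at most $1$.

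**Theorem 12. [Descent from any distance]** *Suppose $mI\preceq\nabla^2U\preceq\kappa mI$ with $m>0$, and $\nabla U(0)=0$. Take $g(x)=\nabla U(x)-mx/2$ and $\lambda_0=\sqrt{m/2}$, and start with a refreshment at $x$. There is a universal constant $C$ such that the expected number of refreshments until one occurs within distance $C\sqrt{\kappa^3d/m}$ of the origin is at most*
$$C\big(1+\log^*(m|x|^2)\big).$$

*Proof.* Rescale so that $m=2$, and normalize $G(0)=0$. Then $\lambda_0=1$, the flow has frequency $1$, and $I\preceq\nabla^2G\preceq2\kappa I$. Put $k=64\kappa\sqrt d$. Call $\xi$ *good* at $x$ if $|\xi|\le2\sqrt d$ and $\langle\xi,g(x)\rangle\le0$. This has probability at least $3/8$.

*No bounces during the fall.* We claim that for good $\xi$, the path $x_t=x\cos t+\xi\sin t$ has no bounce as long as $|x|\cos t\ge k$. We have $v_t\cos t=\xi-x_t\sin t$ and $\langle x_t,g(x_t)\rangle\ge|x_t|^2$. It therefore suffices to check
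$$\langle\xi,g(x_t)\rangle\le|x_t|^2\sin t.$$
For $t\le1$, the left side is at most $4\kappa\sqrt d\,|x_t-x|\le8\kappa\sqrt d\,|x|\sin t$, while $|x_t|\ge|x|/2\ge k/2$. For $t\ge1$, it is at most $4\kappa\sqrt d\,|x_t|$, while $|x_t|\ge k/2$ and $\sin t\ge1/2$. The inequality holds in both cases.

*One round.* A round consists of two consecutive intervals between refreshments, with initial velocities $\xi_1,\xi_2$. Suppose it starts at distance $D\ge2k$. With a universal probability $p_0>0$, the first interval has length in $[1/2,1]$ and the second has length at least $2$. Condition on such lengths.

Restrict to the event that both velocities are good, which has probability at least $9/64$. The intermediate position $x_1$ satisfies $D/2\le|x_1|\le2D$. By the Gaussian formula, the restricted law of $(x_1,\xi_2)$ has density at most $1$.

Define $t_*\in[0,2)$ by $D\cos t_*=2k$. There is no bounce in the first $t_*$ units of the second interval. The flow preserves volume, so the restricted law $\mu$ at that time still has density at most $1$. It is supported where $|x|\le5k$ and $|x|^2+|v|^2\le5D^2$. Since $G\le\kappa|x|^2$,
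$$\mu\le e^{25\kappa k^2}\,e^{-G(x)}\,\mathbf 1\{|x|^2+|v|^2\le5D^2\}\,dx\,dv.$$
The right side is invariant by Proposition 1. Using $G\ge|x|^2/2$ and $\mathrm{vol}(B_s)\le(18s^2/d)^{d/2}$, we obtain, for all $t$ and a universal $C_1$,
$$\mu Q_t(|x|>r)\le(D^2/d)^{d/2}\exp\big(C_1\kappa^3d-r^2/4\big). \tag{8}$$

*Iteration.* Put $Y=D^2/(C_2\kappa^3d)$, where $C_2$ is a large universal constant, and let $Y'$ be its value after the round. If $Y\ge3$, then $D\ge2k$, and (8) is at most $1/64$ for $r^2=C_2\kappa^3d\log Y$. So $Y'\le\log Y$ with probability at least $p=p_0/8$. In every case, conservation of energy gives
$$Y'\le Y+\frac{|\xi_1|^2+|\xi_2|^2}{C_2\kappa^3d}.$$

Define $\Lambda(y)=y$ on $[0,1]$ and $\Lambda(y)=1+\Lambda(\log y)$ for $y>1$. This function is increasing, $1$-Lipschitz, and at most $1+\log^*y$. If $C_2\ge4/p$, then for $Y\ge3$,
$$\mathbb E\Lambda(Y')\le\Lambda(Y)-p+2/C_2\le\Lambda(Y)-p/2.$$
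By optional stopping, the expected number of rounds until $Y<3$ is at most $2/p$ times the initial value of $\Lambda(Y)$. ∎

## 8. Conclusion

The choice of $g$ affects the type of convergence of the Bouncy Hybrid Sampler as well as its rate. A harmonic force combined with confining bounces forgets every initial state in bounded time, which neither the BPS nor RHMC can do. Among log-concave targets, this is possible exactly for the sub-Gaussian ones.

These results bound the running time of the process and the number of refreshments. They give no bound on the number of gradient evaluations that is independent of the start, because the bounce rate of the trapped particle is proportional to its speed.

We have not shown that (A4) can be dropped from Theorem 6 in general, although it is unnecessary in dimension one and in the Gaussian setting of Theorem 11. Linear flows with unequal frequencies are also left open.
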